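# Minimax Optimal and Sub-UCB Thompson Sampling: A $\sqrt{\log K}$ Barrier and the Randomness Needed to Cross It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling scores each arm of a $K$-armed bandit independently, using only that arm's rewards. Jin et al. (2022) asked whether some sampling distribution makes such an algorithm asymptotically optimal, minimax optimal and sub-UCB at once. We show that the answer is no for the usual sampling distributions and yes in general. First, suppose that the scores are deterministic, or are drawn from distributions centered near the empirical mean. Then the sub-UCB property forces worst-case regret $\Omega(\sqrt{KT\log K})$, even if the horizon $T$ is known and the sub-UCB constant may be as large as $K^{1/4}$. This bound is tight. Second, for exponential family rewards and a known horizon, we construct a sampling distribution with all three properties. It has at most three atoms and uses only an arm's empirical mean and number of pulls. Hence, among algorithms that score each arm from its own data, randomized ones achieve a guarantee that no deterministic index can.

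## 1 Introduction

In a multi-armed bandit problem, an agent pulls one of $K\ge2$ arms in each of $T\ge K$ rounds. Arm $i$ yields independent rewards with mean $\mu_i$, drawn from a one-parameter exponential family with variance at most $V$. We assume that the optimal arm is unique and, unless stated otherwise, that it is arm 1. With gaps $\Delta_i=\mu_1-\mu_i$ and pull counts $T_i$, the regret is $R_\mu(T)=\sum_i\Delta_i\mathbb E[T_i]$.

Three criteria are standard.

- An algorithm is *asymptotically optimal* if $R_\mu(T)/\log T\to\sum_{i\ge2}\Delta_i/\mathrm{kl}(\mu_i,\mu_1)$, which is the lower bound of Lai and Robbins (1985).
- It is *minimax optimal* if $R_\mu(T)=O(\sum_i\Delta_i+\sqrt{VKT})$, matching Auer et al. (2002).
- It is *$\Gamma$-sub-UCB* if on every instance

$$R_\mu(T)\le\Gamma S,\qquad S:=\sum_{i\ge2}\Big(\Delta_i+\frac{V\log T}{\Delta_i}\Big).\tag{1}$$

It is *sub-UCB* if $\Gamma$ is a universal constant (Lattimore, 2018).

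Thompson sampling (TS) is *local*: each arm draws a score from a distribution determined by its own rewards, and the largest score wins. Known local algorithms meet only one of the two finite-time criteria. Jin et al. (2022) gave one of each kind. Their ExpTS is sub-UCB with worst-case regret $O(\sqrt{VKT\log K})$, while their ExpTS$^+$ is minimax optimal but gives up the sub-UCB guarantee. They asked for a sampling distribution that meets all three criteria.

The **main contributions** of this paper are as follows.

- We prove that this conflict is unavoidable for every deterministic local index and every *centered* sampling distribution (Theorem 4.1). If such an algorithm is even $K^{1/4}$-sub-UCB, its worst-case regret is $\Omega(\sqrt{VKT\log K})$. Centering only restricts the location of the distribution, and leaves its shape and tails arbitrary.
- We construct a local algorithm, WakeTS, that meets all three criteria (Theorem 5.1). Its sampling distribution $\mathcal P(\hat\mu,n)$ is fixed in advance from $K$, $T$ and the family. It does not use the current round, the other arms or shared randomness.
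- Together, these results show that a local algorithm must randomize in order to be both minimax optimal and sub-UCB.

Both results come from one observation. The right amount of exploration depends on how many arms are competitive, and no arm observes this number. The lower bound transfers the exploration required among few competitors to an instance with many. The upper bound uses rare random draws as timers, so that the competition between the arms does the counting.

WakeTS needs the horizon, and its universal constants are very large. It shows what local algorithms can achieve and is not proposed for practical use.

**Table 1.** The minimax ratio is the worst-case regret divided by $\sqrt{VKT}$.

| Algorithm | Scores | Minimax ratio | Sub-UCB | Reference |
|---|---|---|---|---|
| AdaUCB (Gaussian) | not local | $1$ | yes | Lattimore (2018) |
| kl-UCB$^{++}$ | local, deterministic | $1$ | no | Ménard and Garivier (2017) |
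| MOTS | local, centered | $1$ | no | Jin et al. (2021) |
| ExpTS | local, centered | $\sqrt{\log K}$ | yes | Jin et al. (2022) |
| ExpTS$^+$ | local, centered | $1$ | no | Jin et al. (2022) |
| Any sub-UCB rule | local, deterministic or centered | $\Omega(\sqrt{\log K})$ | yes | This paper |
| WakeTS | local, randomized | $1$ | yes | This paper |

**Notations.** We write $L=\log K$, $N=T/K$, and $\hat\mu_{in}$ for the mean of the first $n$ rewards of arm $i$. The *count* of an arm is its number of pulls so far. An arm *wins* a round if it is pulled in that round. A round is *$z$-low* if all scores are strictly below $z$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

## 2 Related Work

MOSS (Audibert and Bubeck, 2009) was the first minimax optimal algorithm, and kl-UCB$^{++}$ (Ménard and Garivier, 2017) added asymptotic optimality for exponential families. Lattimore (2015, 2018) showed that MOSS is not sub-UCB, using an instance with two competitive arms and many poor ones. Our lower bound uses instances of this type. His algorithms OCUCB and AdaUCB are minimax optimal and sub-UCB, and AdaUCB is also asymptotically optimal for Gaussian rewards. Their indices read the current round or the counts of other arms, so they are not local. For general exponential families, Qin et al. (2025) combine asymptotic optimality, the sub-UCB property and variance adaptivity, with minimax ratio $\sqrt{\log K}$.

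Agrawal and Goyal (2017) proved an $\Omega(\sqrt{KT\log K})$ lower bound for TS with Gaussian posteriors. The logarithm was later removed by clipping (Jin et al., 2021) and by mixing with a greedy step (Jin et al., 2022, 2023). The earlier negative results just cited concern individual algorithms, whereas Theorem 4.1 covers whole classes.

We use two known tools: the comparison of pull probabilities of Agrawal and Goyal (2017), and the change of measure inequality in the form given by Garivier et al. (2019). Building approximate clocks from random events is familiar in population protocols (Angluin et al., 2008), although we use no result from that area.

## 3 Preliminary on Exponential Family Distributions

Rewards have density $\exp(x\vartheta-\psi(\vartheta))$ with respect to a fixed measure, where $\vartheta\in\mathbb R$ and $0<\psi''\le V$. This covers Bernoulli rewards, Gaussian rewards with known variance, and every family with bounded support. We write $\mathrm{kl}(\mu,\mu')$ for the divergence between the members with means $\mu$ and $\mu'$, extended by continuity to boundary means.

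By rescaling, we take $V=1$ in the construction and in all proofs. Rewards are then 1-sub-Gaussian, and $\mathrm{kl}(\mu,\mu')\ge(\mu-\mu')^2/2$. For an arm with mean $\mu$, the maximal inequality for exponential martingales gives

$$\mathbb P(\exists n\ge m:\hat\mu_n\le x)\le e^{-m\,\mathrm{kl}(x,\mu)}\le e^{-m(\mu-x)^2/2}\qquad(x\le\mu),\tag{2}$$

and the same bound for upper deviations. It also gives

$$\mathbb P(W>y)\le e^{-2y\sqrt N},\qquad W:=\sup_{n\ge1}\big(\mu_1-\hat\mu_{1n}-\sqrt N/n\big)_+.\tag{3}$$

## 4 A Barrier for Deterministic and Centered Sampling Distributions

> **Algorithm 1 (Local sampling rule).**
> 1. Pull each arm once.
> 2. In each later round, draw scores $\theta_i\sim\mathcal P_i$ independently. The distribution $\mathcal P_i$ may depend on $K$, $T$, $i$ and the rewards of arm $i$ so far.
> 3. Pull the arm with the largest score, breaking ties by a fixed order of the arms.

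The template of Jin et al. (2022) is the case $\mathcal P_i=\mathcal P(\hat\mu_{in},n)$. A rule is *deterministic* if every $\mathcal P_i$ is a point mass. It is *$(z,p)$-centered* if, for every arm and every history with $n$ rewards and mean $\hat\mu$,

$$\hat\mu\ge z\ \Rightarrow\ \mathbb P(\theta_i\ge z)\ge p,\qquad\quad \hat\mu\le z-\sqrt{VK/n}\ \Rightarrow\ \mathbb P(\theta_i<z)\ge p.\tag{4}$$

A rule whose medians lie in $[\hat\mu,\hat\mu+\sqrt{VK/n})$ is $(z,1/2)$-centered for every $z$. This includes ExpTS, ExpTS$^+$, MOTS and Gaussian TS with a flat prior. Bernoulli TS with a uniform prior is $(1/2,1/2)$-centered.

**Theorem 4.1.** *Fix an exponential family, an interior mean $z$ and $p>0$. There are $c>0$ and $K_1$ such that the following holds for $K\ge K_1$ and $T=K^2$. If a local rule is $K^{1/4}$-sub-UCB, and is deterministic or $(z,p)$-centered, then*

$$R_\mu(T)\ge c\sqrt{VKT\log K}$$

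*on an instance with $\sum_i\Delta_i=O(\sqrt{VK\log K})$.*

**Remark 4.2.** The upper bound of Jin et al. (2022) for ExpTS matches Theorem 4.1. The theorem also shows that every minimax optimal rule in these classes exceeds the sub-UCB bound by a factor $K^{1/4}$ on some instance.

**Remark 4.3.** The proof for deterministic rules is unchanged if each arm also has a private random seed, drawn once at the start. Crossing the barrier therefore requires scores that are redrawn while an arm waits.

## 5 Minimax Optimal and Sub-UCB Thompson Sampling

### 5.1 Challenges in the Design

The index $\hat\mu+\sqrt N/n$ is minimax optimal. However, it abandons the best arm with constant probability when some gap is of order $N^{-1/2}$. The resulting regret $\sqrt{KT}$ is compatible with (1) only if about $K/\log T$ arms are competitive. A UCB index rarely abandons the best arm, but it explores too much when all arms are competitive.

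We switch between these behaviors with two devices.

**Sleeping.** At certain counts an arm is usually *asleep* and reports a UCB-type index shifted far down. Occasionally it is *awake* and reports the minimax index. With few competitive arms, almost every round compares sleeping arms, and the common shift cancels. With many, some arm is almost always awake.

**Alarms.** The transition produced by sleeping is not sharp enough to give constant factors. We therefore add a last stretch of counts where even an awake arm is pessimistic. A rare *alarm* moves it forward. The alarm rate lets an arm wait there while about $K/\log K$ other arms catch up.

### 5.2 Sampling Distribution Design

Let $K_0$ be a sufficiently large universal constant.

**Easy regime.** Suppose that $K<K_0$, or $N<100L$, or $\log T\ge K$. Then $\mathcal P(\mu,n)$ is the point mass at

$$\min\{U(\mu,n),\ \mu+\sqrt N/n\},\qquad U(\mu,n)=\sup\{x:n\,\mathrm{kl}(\mu,x)\le g\},\tag{5}$$

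where $g=\log T+2\log\log(eT)+1$.

**Main regime.** In all other cases, let $n_0$ be the power of two in $[N/(100L),N/(50L))$. Put $n_b=4^bn_0$, and let $B$ be the least integer with $n_B\ge NL^{1/3}$. Define

$$w_b=10\sqrt{\frac L{n_b}},\qquad w(n)=\sqrt{\frac{32\log(KT/n)}n},\qquad I(\mu,n)=\begin{cases}\mu+\sqrt N/n,&n_0\le n<n_B,\\ \mu+w(n),&\text{otherwise.}\end{cases}$$

Let $\sigma_0$ be the power of two in $[LN^{1/8},2LN^{1/8})$, and set

$$s=\frac{K\sigma_0}{L^2},\qquad\beta=\big\lceil\sqrt{N/L}\,\big\rceil,\qquad\tau=\frac{Kn_B}{L\beta}.$$

There are two subcases.

- In the *long case* $N\ge\exp(L^{1/4})$, let $a=\lceil\log^2L\rceil$, $\sigma_b=2^{ab}\sigma_0$ and $r=\lceil\log^4L\rceil$.
- In the *short case* $N<\exp(L^{1/4})$, let $\sigma_B=\sigma_0$ and $r=1$.

Put $Q=(2^r-1)\sigma_B$. Some counts are *gates*, and each gate has a number $\sigma$. The counts are classified as follows.

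- Block $B$ consists of the gates $n_B,\dots,n_B+Q-1$, numbered $\sigma_B,\dots,2^r\sigma_B-1$.
- In the long case there are also blocks $b=0,\dots,B-1$. The gate with number $\sigma\in[\sigma_b,\sigma_{b+1})$ belongs to block $b$ and is the count $n_b+\lfloor3n_b(\sigma-\sigma_b)/(\sigma_{b+1}-\sigma_b)\rfloor$.
- The powers of two below the first gate are *checkpoints*.
- An arm with count at least $n_B+Q$ has *exited*.
- All remaining counts are *batch counts*.

We use three scores $\infty_1<\infty_2<\infty_3$ that exceed every real number. This is only notation, since $x\mapsto\arctan x$ and $\infty_k\mapsto1+k$ make all scores real. The distribution $\mathcal P(\mu,n)$ is given by the following table.

| Count $n$ | Score |
|---|---|
| Checkpoint, or exited | $I(\mu,n)$ |
| Batch count | $\infty_1$ if $\beta$ divides $n$, and $\infty_3$ otherwise |
| Gate $\sigma$ in block $b<B$ | *Awake* score $I(\mu,n)$ with probability $\sigma/s$, and *asleep* score $\mu+3w_b-5w_0$ otherwise |
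| Gate $\sigma$ in block $B$ | *Alarm* score $\infty_2$ with probability $r\sigma/\tau$. Given no alarm: *awake* score $\mu-2w_B$ with probability $\sigma/s$ (probability 1 in the short case), and *asleep* score $\mu+3w_B-5w_0$ otherwise |

We call Algorithm 1 with this distribution **WakeTS**.

### 5.3 Regret Analysis of WakeTS

**Theorem 5.1.** *There is a universal constant $C$ such that, for all $T\ge K\ge2$, WakeTS satisfies*

$$R_\mu(T)\le C\sum_{i\ge2}\Big(\Delta_i+\frac{V\log T}{\Delta_i}\Big)\qquad\text{and}\qquad R_\mu(T)\le C\Big(\sum_{i\ge2}\Delta_i+\sqrt{VKT}\Big).$$

*Moreover, on every fixed instance,*

$$\lim_{T\to\infty}\frac{R_\mu(T)}{\log T}=\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)}.$$

**Remark 5.2.** WakeTS escapes Theorem 4.1 by violating the first condition in (4): at a gate, its score is nearly always below the empirical mean. Both theorems allow dependence on $K$ and $T$, and both concern instances with a unique optimal arm. They therefore separate randomized from deterministic rules within one model.

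## 6 Conclusions

For deterministic local indices and centered sampling distributions, the sub-UCB property costs a factor $\sqrt{\log K}$ in the worst case. This explains the split between ExpTS and ExpTS$^+$, and shows that reshaping their tails cannot remove it. A sampling distribution that is usually pessimistic and occasionally wakes up does remove it, while remaining asymptotically optimal. We have not determined whether a local rule can do this without knowing the horizon. By Theorem 4.1, such a rule would also have to be randomized and non-centered.

## Appendix A. Proof of Theorem 4.1

Constants in this section may depend on the family, $z$ and $p$, and $K$ is large. Let $\Delta=\sqrt{c_1L/K}$, where $c_1>0$ is small enough that

$$K\,\mathrm{kl}(z-2\Delta,z+2\Delta)\le L/100.$$

The hard instance $\nu$ has $\mu_1=z-\Delta$ and $\mu_i=z-2\Delta$ for $i\ge2$. Since $T\Delta=\sqrt{c_1KTL}$, it suffices to show that the number $D$ of suboptimal pulls has $\mathbb E_\nu D=\Omega(T)$.

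In the auxiliary instances below, arm 1 is not optimal, and every arm not mentioned has a fixed mean $z_0<z$. We regard all reward sequences as drawn in advance.

### A.1 Supporting Lemmas

**Lemma A.1.** *Consider an event determined by the first $K$ rewards of one arm. If its probability is at most $K^{-0.08}$ under mean $z+2\Delta$, then its probability $q$ under mean $z-2\Delta$ is at most $1/4$.*

*Proof.* The data processing inequality gives $0.08Lq-\log2\le L/100$. ∎

**Lemma A.2.** *An arm with mean $z+\Delta$ has $\hat\mu_n\ge z$ for all $n$ with probability $q\ge\Delta/(2L)$.*

*Proof.* Let $X_n=n(\hat\mu_n-z)$, $X_0=0$ and $M_n=\max_{0\le k\le n}X_k$. By time reversal, $M_n-M_{n-1}$ has the law of $(\min_{1\le k\le n}X_k)_+$. Since $\mathbb EM_n\ge n\Delta$, we obtain

$$\Delta\le\mathbb E\big(\inf_{k\ge1}X_k\big)_+\le Lq+\mathbb E[X_1\mathbf 1\{X_1>L\}].$$

By sub-Gaussianity, the last term is at most $\Delta/2$. ∎

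### A.2 Centered Rules

**Step 1: A better arm must overcome the level $z$.** Call arms $2,\dots,m+1$ *guards*, where $m=\lceil K^{0.55}\rceil$. For $j>m+1$, let $\nu_j$ give the guards mean $z+\Delta$ and arm $j$ mean $z+2\Delta$. On this instance $S=O(mL/\Delta+KL)$, so the regret is at most $K^{1.31}$.

By Lemma A.2 and a Chernoff bound, at least $K^{0.04}$ guards have all their empirical means at least $z$, except with probability $\exp(-\Omega(K^{0.04}))$. By (4), with probability at least $1-1/K$, some guard therefore scores at least $z$ in every round. On this event, arm $j$ wins only when it scores at least $z$.

Let $G_{jn}=\mathbb P(\theta_j\ge z\mid\text{first }n\text{ rewards of arm }j)$, and put

$$Z_j=\sum_{n=1}^{K-1}\frac1{G_{jn}},\qquad t_0=K^{1.9}.$$

For each count $n$, draw in advance an independent sequence of scores for arm $j$, to be used one per round. Let $\xi$ be the sum over $n<K$ of the position of the first score that is at least $z$. On the event above, arm $j$ needs at least $\xi$ rounds to reach count $K$.

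Given the rewards, $\xi$ is a sum of independent geometric variables, with mean $Z_j$ and variance at most $Z_j^2$. The Paley–Zygmund inequality shows that $\xi\ge Z_j/2$ with probability at least $1/8$. Thus

$$K^{1.31}\ge\Delta\,(t_0/2-K)\,\Big(\tfrac18\mathbb P_{\nu_j}(Z_j>t_0)-\tfrac1K\Big).$$

This gives $\mathbb P_{\nu_j}(Z_j>t_0)\le K^{-0.08}$. By Lemma A.1, $\mathbb P_\nu(Z_j>t_0)\le1/4$.

**Step 2: The suboptimal arms of $\nu$ overcome it too.** Let $J=\{j>m+1:Z_j\le t_0\}$. By independence and (2), with probability $1-o(1)$ under $\nu$ we have $|J|\ge K/2$ and

$$\hat\mu_{1n}\le z-\Delta/2\le z-\sqrt{K/n}\quad\text{for all }n\ge T/4.$$

Condition on rewards with these two properties.

Let $E=\{D\le T/4\}$. We may assume $\mathbb P(E)\ge1/2$, since otherwise $\mathbb ED\ge T/8$. On $E$, at most $K/4$ suboptimal arms reach count $K$, so at least half of the arms in $J$ never do.

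Let $\Lambda$ be the number of $z$-low rounds. By Lemma D.1, the expected number of such rounds while arm $j$ has count below $K$ is at most $Z_j$. Averaging over $j\in J$ gives $\mathbb E[\Lambda\mathbf 1_E]\le2t_0$.

On $E$, arm 1 has count at least $T/4$ after round $\lceil T/2\rceil$. By (4), the number $\Lambda'$ of rounds in which it scores below $z$ therefore satisfies $\mathbb E\Lambda'\ge pT/5$. Each such round is $z$-low or has a suboptimal winner. Hence

$$\Lambda'\le D+\Lambda\mathbf 1_E+T\mathbf 1_{E^c}\le5D+\Lambda\mathbf 1_E.$$

Thus $\mathbb ED\ge(pT/5-2t_0)/5=\Omega(T)$. ∎

### A.3 Deterministic Rules

Let $M$ be the smallest score of arm 2 over the counts $n\le\lceil T/2\rceil$ when its mean is $z+\Delta$. Let $\zeta$ be a median of $M$. We say that another arm *passes* at count $n$ if its score there would beat a score $\zeta$ of arm 2, including the tie rule. Both auxiliary instances below have $S=O(KL)$, and hence regret at most $K^{1.3}$.

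First give arm 2 mean $z+\Delta$ and one arm $j\ge3$ mean $z+2\Delta$. Suppose that $M\ge\zeta$ and that arm $j$ fails to pass at some count below $K$. Then it cannot leave that count until arm 2 has more than $T/2$ pulls, so the regret is at least $\Delta T/2$. The two events are independent and $\mathbb P(M\ge\zeta)\ge1/2$, so the second has probability $O(K^{-0.2})$. By Lemma A.1, under $\nu$ each arm $j\ge3$ passes at all counts below $K$ with probability at least $3/4$.

Next give arm 2 mean $z+\Delta$ and arm 1 mean $z-\Delta$. Suppose that $M\le\zeta$ and that arm 1 passes at all counts $n\le T/4$. Then arm 2 cannot exceed count $\lceil T/2\rceil$ until arm 1 has more than $T/4$ pulls, so the regret is $\Omega(\Delta T)$. Hence, with probability $1-o(1)$, arm 1 fails to pass at some count $n\le T/4$. This is a statement about arm 1 alone, so it also holds under $\nu$.

Under $\nu$, with probability $1-o(1)$, arm 1 has such a count and at least $K/2$ other arms pass at all counts below $K$. Arm 1 cannot leave that count until each of these arms has $K$ pulls. Therefore $D\ge\min\{3T/4,K^2/2\}=T/2$. ∎

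## Appendix B. Proof of the Finite-Time Regret Bounds of WakeTS

This section treats the main regime. Appendix C treats the easy regime.

### B.1 Proof of the Main Results

**Parameters.** For $K_0$ large enough, the definitions give

$$B=O(\log L),\quad w_0\asymp\frac L{\sqrt N},\quad5L^{1/3}\le w_B\sqrt N\le10L^{1/3},\quad Q\le\frac{n_B}\beta,\quad\tau\asymp\frac{K\sqrt N}{L^{1/6}}\gtrsim KN^{1/3}.\tag{6}$$

In the long case, $\rho:=2^{aB+r}=\exp(O(\log^4L))$, and all gate numbers are below $\rho\sigma_0\le\min\{N^{1/4},s\}$. In particular, the gates are distinct counts and all probabilities in the definition are at most one.

For $n\ge n_0$ we have $w(n)\le10\sqrt{L/n}$. For $n\ge n_b$, both $w(n)$ and $\sqrt N/n$ are at most $w_b$.

**Batches.** A win at a checkpoint, or at a gate in a block $b<B$, launches a *batch*. The batch consists of this pull and the pulls that take the arm to its next checkpoint or gate. At most one batch runs at a time, and a batch at most doubles the count. A batch in block $b$ has at most $\ell_b:=7n_b/\sigma_{b+1}$ pulls, and $\ell_b$ decreases in $b$. An arm in a batch is assigned the gate or checkpoint at which the batch will end.

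**Scores.** Let $\mathcal G$ be the event that $|\hat\mu_{in}-\mu_i|\le w(n)$ for all $i$ and all $n\le T$. On $\mathcal G$, the scores of arm $i$ in block $b$ satisfy

$$\text{asleep}\in\mu_i-5w_0+[2w_b,4w_b],\qquad\text{awake}\in[\mu_i-3w_b,\ \mu_i+2w_b].\tag{7}$$

In block $B$, the awake score is at most $\mu_i-w_B$. At checkpoints below $n_0$ and after exit, the score lies in $[\mu_i,\mu_i+2w(n)]$. In particular, arm 1 always scores more than $\mu_1-5w_0$.

**Types of rounds.** A round after the initialization is

- *open* if all scores are finite, that is, if it is $\infty_1$-low;
- a *tick* if no score is $\infty_3$;
- *missed* if arm 1 is at a gate and all scores are below its awake score;
- *held* if arm 1 is at a gate of block $B$ and all scores are below $\infty_2$.

The short case has no missed rounds. A win of arm $i\ge2$ is *unearned* if its score is at most $\mu_1-\Delta_i/2$.

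**Lemma B.1.** *On $\mathcal G$, every unearned win of arm $i$ satisfies one of the following:*

- *(a) the round is missed;*
- *(b) the round is held and $\Delta_i\le6w_B$;*
- *(c) arm 1 has count below $n_B$ and $\Delta_i\le2W$.*

The next lemma says that the random timers are accurate. A *range* is a set of gates with numbers in $[x,2x)$, where $x$ is a power of two. Each block $b<B$ consists of $a$ ranges, and block $B$ of $r$ ranges. In the long case, let $t_1$ be the end of the $\lceil s/L\rceil$-th open round.

**Lemma B.2.** *There is an event $\mathcal E\subset\mathcal G$ with $\mathbb P(\mathcal E^c)\le K^{-3}$ on which the following hold.*

1. *At most $3\tau$ rounds are held and at most $sL$ are missed. Only $O(s\log^3L)$ rounds are missed before arm 1 reaches count $n_B$.*
2. *Every arm has fewer than $x/2$ alarm wins in the first $\tau/(100r)$ ticks that it spends in a range $[x,2x)$.*
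3. *In the long case, every arm has fewer than $x/2$ awake wins in the first $s/100$ $z$-low rounds that it spends in a range $[x,2x)$. This holds for $z=\infty_1$, for $z=\mu_1-w_B$, and for $z=\mu_1-12w_b$ with $0\le b\le B$.*
4. *In the long case, let $\mathcal C_b$ be the set of arms that are in block $b$ at time $t_1$ and have $\Delta_i<8w_b$. If their gate numbers sum to at least $s/L^2$, then only $O(s\log L)$ later rounds are $(\mu_1-12w_b)$-low.*

Call a suboptimal arm *close* if $\Delta_i\le20w_0$, and *remote* otherwise.

**Lemma B.3.** *The expected regret from remote arms is $O(\min\{S,\sum_i\Delta_i+\sqrt{KT}\})$.*

Call the instance *crowded* if $S\ge\sqrt{KT}\exp(-L^{1/4})$. Every summand of $S$ is at least $2\sqrt L$, so

$$S\ge K\sqrt L.\tag{8}$$

In particular, every instance in the short case is crowded. Put $\mathcal E^*=\mathcal E\cap\{W\le w_B\}$ for crowded instances, and $\mathcal E^*=\mathcal E$ otherwise. Let $F$ be the event that some arm exits while arm 1 has count below $n_B$.

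**Lemma B.4.** *On $\mathcal E^*$, we have $\sum_{i\text{ close}}\Delta_i\min\{T_i,n_B\}\lesssim S$. If the instance is not crowded, then on $\mathcal E^*$ at most $\lceil s/L\rceil$ open rounds occur up to the first exit.*

**Lemma B.5.** $\mathbb E[TW\mathbf 1_{F\cap\mathcal E^*}]\lesssim S$.

We now prove the two bounds. By Lemma B.3, only close arms remain, and we may assume that one exists. Their expected regret on $\mathcal E^c$ is at most

$$20w_0TK^{-3}\lesssim1/w_0\lesssim\min\{S,\sqrt{KT}\}.$$

On $\mathcal G$, a win after exit that is not unearned requires $2w(n)>\Delta_i/2$. So arm $i$ has at most

$$1600L/\Delta_i^2\tag{9}$$

such wins.

**The minimax bound.** By (3), arms with $\Delta_i\le2W+N^{-1/2}$ contribute at most $T\,\mathbb E[2W+N^{-1/2}]\lesssim\sqrt{KT}$. Consider the other close arms on $\mathcal E$. Only cases (a) and (b) of Lemma B.1 apply to them.

Let $u_i$ count the pulls of arm $i$ in batches launched by unearned wins at counts in $[n_0,n_B)$, together with its unearned wins after exit.

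Case (a) accounts for at most $sL\ell_0\lesssim KN/L^2$ of these pulls over all arms, each with gap at most $20w_0$.

In case (b), any $\beta$ consecutive pulls of a batch include one with score at most $\infty_1$. That round is held as long as arm 1 remains in block $B$, and only one batch can outlast this period. So case (b) accounts for at most $3\tau\beta+n_B\lesssim Kn_B/L$ pulls, each with gap at most $6w_B$. By (6),

$$\sum_iu_i\lesssim Kn_B/L,\qquad\sum_i\Delta_iu_i\lesssim\sqrt{KT}.\tag{10}$$

Let $m_i$ be the last $n$ with $\hat\mu_{in}+\sqrt N/n>\mu_1-\Delta_i/2$, or zero if there is none. By (2), $\mathbb P(m_i\ge n)\le e^{-n\Delta_i^2/32}$ for $n\ge4\sqrt N/\Delta_i$. For $\Delta_i\ge N^{-1/2}$, this gives

$$\mathbb Em_i\lesssim\sqrt N/\Delta_i,\qquad\mathbb P(m_i\ge n_B/8)\le1/L.\tag{11}$$

A win that launches a batch at a count $n\in[n_0,n_B)$ with $n>m_i$ is unearned. Hence $\min\{T_i,n_B\}\le n_0+2m_i+u_i$. Since $Q\le n_B$, (9) yields

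$$T_i\le2(n_0+2m_i+u_i)+\frac{1600L}{\Delta_i^2}\mathbf 1\{T_i\ge n_B\}.$$

The first term contributes $O(\sqrt{KT})$ to the expected regret, by $n_0w_0\lesssim\sqrt N$, (10) and (11). The second term costs $O(L\sqrt N)$ for each arm that reaches $n_B$. Such an arm has $m_i\ge n_B/8$ or $u_i\ge n_B/2$. By (10) and (11), the expected number of these arms is $O(K/L)$. This proves the minimax bound.

**The sub-UCB bound.** For a crowded instance, (3) and (6) bound the expected regret of close arms on $\{W>w_B\}$ by

$$20w_0T\exp(-10L^{1/3})\lesssim S.$$

On $\mathcal E^*$, split their regret into three terms. Term $A_1$ comes from pulls before exit, $A_2$ from unearned wins after exit, and $A_3$ from the other wins after exit.

*Bounding Term $A_1$.* Since $Q\le n_B$, Lemma B.4 gives $A_1\lesssim S$.

*Bounding Term $A_2$.* An unearned win after exit in case (c) implies $F$. Lemmas B.1 and B.2, with (6), therefore give

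$$A_2\le20w_0sL\cdot\mathbf 1\{\text{long case}\}+18w_B\tau+2TW\mathbf 1_F\lesssim KL^{1/6}+TW\mathbf 1_F.$$

By (8) and Lemma B.5, its expectation on $\mathcal E^*$ is $O(S)$.

*Bounding Term $A_3$.* By (9), $A_3\lesssim\sum_iL/\Delta_i\le S$.

*Putting It Together.* Adding these bounds gives $R_\mu(T)\lesssim S$. ∎

### B.2 Proof of Supporting Lemmas

#### B.2.1 Proof of Lemma B.1

The winning score is finite, so arm 1 is not in a batch. It is neither below $n_0$ nor exited, since it would then score at least $\mu_1$. Suppose that the round is not missed.

If arm 1 is in block $B$, the round is held and the winning score is at least $\mu_1-3w_B$. This gives (b). Otherwise its count $n$ lies in $[n_0,n_B)$, and the winning score is at least $I(\hat\mu_{1n},n)\ge\mu_1-W$. This gives (c). ∎

#### B.2.2 Proof of Lemma B.2

By Lemma D.3, $\mathbb P(\mathcal G^c)\lesssim K^{-7}$. Condition on rewards in $\mathcal G$. Since $\sigma_0\ge L^{9/8}$, each part below fails with probability at most $K^{-4}$, including its union bound.

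*Part 1.* Apply Lemma D.1 to arm 1. The numbers of missed and held rounds at gate $\sigma$ are dominated by geometric variables with means at most $s/\sigma$ and $\tau/(r\sigma)$, respectively. The sum of $1/\sigma$ over a range is at most one. There are $aB=O(\log^3L)$ ranges before block $B$ and $r=O(\log^4L)$ in it. Lemma D.2 gives each claim with failure probability $\exp(-\Omega(\sigma_0))$.

*Parts 2 and 3.* Whether a round is a tick is determined by the past. In a tick, an arm in the range $[x,2x)$ has an alarm with probability at most $2rx/\tau$.

Scores are independent, and an arm's asleep score is below its awake score. Hence, given the past and given that the round is $z$-low, the arm is awake with probability at most $2x/s$.

In both parts, the number of wins is therefore dominated by a binomial variable with mean at most $x/50$. It reaches $x/2$ with probability at most $(e/25)^{x/2}$. We take a union bound over arms, ranges and the listed levels.

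*Part 4.* Let $z=\mu_1-12w_b$, and let $X$ be the current sum of the gate numbers of the arms in $\mathcal C_b$. By (7), these arms score above $z$ from time $t_1$ on, unless they are asleep. When they are all at gates, they all sleep with probability at most $e^{-X/s}$. Otherwise no round is $z$-low.

Each win at a gate raises $X$ by one. By Lemma D.1, the number of $z$-low rounds at the value $X$ is dominated by a geometric variable with mean $(e^{X/s}-1)^{-1}$. For $X\ge s/L^2$, these means are at most $L^2$ and sum to $O(s\log L)$. Lemma D.2 completes the proof. ∎

#### B.2.3 Proof of Lemma B.3

Let $W'=\sup_{n\le T}(\mu_1-\hat\mu_{1n}-w(n))_+$. By the definition of $\mathcal P$, every finite score at count $n$ lies in $[\hat\mu+w(n)-5w_0,\ \hat\mu+2w(n)]$. If arm $i$ is remote and $W'\le\Delta_i/4$, then arm 1 always scores more than $\mu_1-\Delta_i/2$.

Let $m_i'$ be the last $n\le T$ with $\hat\mu_{in}+2w(n)\ge\mu_1-\Delta_i/2$, or zero if there is none. A batch at most doubles the count, and so does block $B$. Hence $T_i\le1+4m_i'$ when $W'\le\Delta_i/4$. By (2) and $\Delta_i\gtrsim L/\sqrt N$,

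$$\Delta_i\mathbb Em_i'\lesssim\frac{\log(KT\Delta_i^2)}{\Delta_i}\lesssim\min\Big\{\sqrt N,\ \Delta_i+\frac{\log T}{\Delta_i}\Big\}.$$

Let $\delta$ be the smallest remote gap. By Lemma D.3, the remote arms with $W'>\Delta_i/4$ contribute at most

$$4T\,\mathbb E[W'\mathbf 1\{W'>\delta/4\}]\lesssim1/\delta\lesssim\min\{S,\sqrt N\}.\qquad∎$$

#### B.2.4 Proof of Lemma B.4

Let $b(i)$ be the least $b<B$ with $\Delta_i\ge4w_b$, or $B$ if there is none. For close arms,

$$n_{b(i)}\lesssim L/\Delta_i^2.\tag{12}$$

**Short case.** If $b(i)<B$, a win at the checkpoint $n_{b(i)}$ would be unearned, with $\Delta_i\ge8w_B$. Lemma B.1 excludes this, because $W\le w_B$ and no round is missed. The claim follows from (12).

**Long case.** We start with two observations.

First, an arm that reaches $n_0$ has won at count $n_0/2$, with score at most $\mu_i+3w_0$. It therefore has $\Delta_i<8w_0$.

Second, by (7), an arm asleep in a block $b$ with $b(i)\le b<B$ scores at most $\mu_1-5w_0$ and loses to arm 1. It can cross such a block only by awake wins. By Lemma B.2(3) with $z=\infty_1$, no arm with $b(i)<B$ has left block $b(i)$ by time $t_1$.

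Together, these show that up to time $t_1$ every arm that has reached block $b$ has $\Delta_i<8w_b$.

*Step 1: Finding arms that keep the winning score high.* If the horizon ends before both $t_1$ and the first exit, (12) already proves the lemma. Otherwise we find $b^*$ such that, with $z=\mu_1-12w_{b^*}$, the whole run has $O(s\log L)$ $z$-low rounds.

If an arm exits by time $t_1$, take $b^*=B$. That arm scores above $\mu_1-8w_B$ from then on, so no later round is $z$-low.

If no arm exits by time $t_1$, every open round so far was a win at a checkpoint or raised a gate number by one. There are at most $K\log_2(2n_0)\le s/(2L)$ checkpoint wins. Hence the gate numbers sum to at least $s/(2L)$ at time $t_1$. In some block $b^*$ they sum to at least $s/L^2$, and Lemma B.2(4) applies.

In this second situation, $|\mathcal C_{b^*}|\ge K/(L^4\rho)\ge2$, so

$$S\gtrsim\frac{|\mathcal C_{b^*}|L}{w_{b^*}}\asymp|\mathcal C_{b^*}|\,n_{b^*}w_{b^*}.\tag{13}$$

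It follows that $S\ge\sqrt{KT}\exp(-O(\log^4L))$, so the instance is crowded. This proves the second assertion of the lemma. It also shows that $W\le w_B$ in this situation.

*Step 2: Arms with $b(i)\le b^*-3$.* In block $b(i)$, such an arm has awake score at most $\mu_1-2w_{b(i)}<z$. All its wins there are therefore awake wins in $z$-low rounds. By Lemma B.2(3), crossing the block takes at least $as/100$ such rounds. Since $a\ge\log^2L$, Step 1 rules this out. Thus $T_i\le4n_{b(i)}$, and (12) applies.

*Step 3: The other close arms.* These have $\Delta_i\le32w_{b^*}$. Their pulls up to count $\max\{n_{b(i)},n_{b^*+1}\}$ cost $O(L/\Delta_i)$ per arm. This finishes the proof if $b^*=B$.

If $b^*<B$, their remaining pulls below $n_B$ lie in batches launched in blocks $b$ with $\max\{b(i),b^*+1\}\le b<B$. The launching wins are unearned and have $\Delta_i\ge8w_B>2W$. By Lemma B.1, they occur in missed rounds. Their total cost is at most

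$$sL\cdot\ell_{b^*+1}\cdot32w_{b^*}\lesssim\frac{sL}{2^a\sigma_{b^*+1}}\,n_{b^*}w_{b^*}.$$

Since $|\mathcal C_{b^*}|\ge s/(L^2\sigma_{b^*+1})$ and $2^a\ge L^3$, this is $O(S)$ by (13). ∎

#### B.2.5 Proof of Lemma B.5

We work on $F\cap\mathcal E^*$ and consider the period up to the first exit. Throughout this period, arm 1 has count below $n_B$.

*Step 1: The period contains at least $\tau/200$ ticks.* The exiting arm never wins asleep in block $B$. Indeed, by (7) its asleep score is below $\mu_1-5w_0+4w_B$, while arm 1 scores at least this much. So in each of the $r$ ranges of block $B$, at least half of its wins are awake wins, or at least half are alarm wins.

We claim that at most $r/2$ ranges are of the first kind. If the instance is not crowded, there are none, by Lemma B.4 and Lemma B.2(3).

If it is crowded, each of these awake wins occurs in a $(\mu_1-w_B)$-low round. Since $W\le w_B$, every such round in this period is missed. The short case has no missed rounds. In the long case, parts 1 and 3 of Lemma B.2 allow only $O(\log^3L)\le r/2$ ranges of the first kind.

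Thus at least $r/2$ ranges are of the second kind. By Lemma B.2(2), each takes at least $\tau/(100r)$ ticks.

*Step 2: Many ticks require many pulls.* Let $Y_i$ be the minimum of $n_B$ and the count of arm $i$ at the end of the period. Each tick is a pull at a checkpoint, a gate or a multiple of $\beta$. Since $Q\le n_B/\beta$,

$$\frac\tau{200}\le\frac2\beta\sum_iY_i+K\big(\log_2(2n_B)+N^{1/4}\big).$$

By (6), the last term is at most $\tau/400$. Hence $\sum_iY_i\ge Kn_B/(800L)$.

*Step 3: This is unlikely unless $S$ is large.* For $i\ge2$, put $y_i=n_B$ if $\Delta_i\le2W+N^{-1/2}$, and $y_i=2m_i$ otherwise. For arms of the second type, Lemma B.1 shows that all unearned wins in this period occur in missed rounds. Therefore

$$\sum_iY_i\le n_B+Kn_0+O(KN/L^2)+\sum_{i\ge2}y_i.$$

For $K_0$ large, the first three terms sum to at most $Kn_B/(1600L)$. So $F\cap\mathcal E^*$ implies the event

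$$F'=\Big\{\sum_{i\ge2}y_i\ge\frac{Kn_B}{1600L}\Big\}.$$

Each $m_i$ is independent of $W$. By (11) and $n_B\ge N$,

$$\mathbb E[y_i\mid W]\lesssim n_B(W+N^{-1/2})/\Delta_i.$$

Markov's inequality gives $\mathbb P(F'\mid W)\lesssim(W+N^{-1/2})S/K$. Finally, by (3),

$$\mathbb E[TW\mathbf 1_{F'}]\lesssim NS\,\mathbb E[W(W+N^{-1/2})]\lesssim S.\qquad∎$$

## Appendix C. The Easy Regime and Asymptotic Optimality

Let $\mathcal U$ be the event that $U(\hat\mu_{1n},n)\ge\mu_1$ for all $n\le T$. We use the peeling argument of Garivier and Cappé (2011). Cover $[1,T]$ by $O(g\log(eT))$ intervals whose endpoints have ratio $1+1/g$. By (2), the failure probability on each is at most $e^{1-g}$. Thus $\mathbb P(\mathcal U^c)\lesssim1/T$.

On $\mathcal U$, arm 1 always scores at least $\mu_1-W$. Let $H_i(y)$ be the number of counts at which arm $i$ scores at least $\mu_1-y$. On $\mathcal U\cap\{W\le y\}$ we have $T_i\le1+H_i(y)$.

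**Finite-time bounds.** Since $U(\mu,n)\le\mu+\sqrt{2g/n}$, (2) and (5) give

$$\Delta_i\,\mathbb EH_i(\Delta_i/2)\lesssim\min\{g/\Delta_i,\ \sqrt N+1/\Delta_i\}.$$

Let $\delta=\min_{i\ge2}\Delta_i$. By (3), the arms with $\Delta_i<2W$ contribute at most

$$2T\,\mathbb E[W\mathbf 1\{2W>\delta\}]\lesssim T(\delta+N^{-1/2})e^{-\delta\sqrt N}\lesssim\min\{\sqrt{KT},\ K/\delta\}.$$

The arms with $\Delta_i\le N^{-1/2}$ cost at most $\sqrt{KT}$ in total, so the minimax bound follows. We also obtain

$$R_\mu(T)\lesssim S+\min\{\sqrt{KT},K/\delta\}.$$

If $K<K_0$ or $K\le\log T$, then $K/\delta\lesssim S$. If $N<100L$, then $\sqrt{KT}\lesssim K\sqrt L\le S$. This proves the sub-UCB bound.

**Asymptotic bound.** For a fixed instance, every large $T$ is in the easy regime. Fix $0<y<\Delta_i/2$. By (2) and (3),

$$\mathbb ET_i\le O(1)+Te^{-2y\sqrt{T/K}}+\frac2{y^2}+\frac g{\mathrm{kl}(\mu_i+y,\mu_1-y)}.$$

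Divide by $\log T$, let $T\to\infty$, and then let $y\to0$. This gives $\limsup_T\mathbb ET_i/\log T\le1/\mathrm{kl}(\mu_i,\mu_1)$. The lower bound of Lai and Robbins (1985), whose proof also applies to rules that know $T$, gives equality. This completes the proof of Theorem 5.1. ∎

## Appendix D. Useful Inequalities

The first lemma extends an argument of Agrawal and Goyal (2017) to a set of arms.

**Lemma D.1.** *Consider a local rule and condition on all rewards. At a stopping time, fix a set of arms $\mathcal C$ and a level $z$. Let $q$ be the probability that all arms in $\mathcal C$ score below $z$. Let $\xi$ be the number of $z$-low rounds up to and including the next pull of an arm in $\mathcal C$. Then $\mathbb P(\xi\ge k)\le q^k$ for all $k$, and so $\mathbb E\xi\le q/(1-q)$.*

*Proof.* The value of $q$ does not change during this period. In a given round, let $q'$ be the conditional probability that all other arms score below $z$. The round is $z$-low with probability $qq'$. With probability at least $(1-q)q'$, an arm of $\mathcal C$ wins with score at least $z$, which ends the period. So the first of these events precedes the second with probability at most $q$. Iterating proves the claim. ∎

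**Lemma D.2.** *Let $\xi_1,\xi_2,\dots$ be adapted. Suppose that, given the past, $\xi_k$ is dominated by a geometric variable on $\{0,1,\dots\}$ with deterministic mean $h_k\le h_*$. If $\sum_kh_k\le h$, then*

$$\mathbb P\Big(\sum_k\xi_k\ge3h\Big)\le\exp\Big(-\frac h{5(1+h_*)}\Big).$$

*Proof.* Let $v=1/(2+2h_*)$ and $\lambda=\log(1+v)\ge0.8v$. The conditional expectation of $e^{\lambda\xi_k}$ is at most $(1-h_kv)^{-1}\le e^{2h_kv}$. Markov's inequality gives the bound $e^{-0.4hv}$. ∎

**Lemma D.3.** *In the main regime, for every arm $i$ and $y\ge0$,*

$$\mathbb P\big(\exists n\le T:|\hat\mu_{in}-\mu_i|>w(n)+y\big)\lesssim K^{-8}\min\{1,1/(Ty^2)\}.$$

*Proof.* Let $m\le T$ be a power of two. Since $w$ is decreasing, (2) bounds the probability over $m\le n<2m$ by

$$2\exp\big(-m(w(2m)^2+y^2)/2\big)=2\big(2m/(KT)\big)^8e^{-my^2/2}.$$

Sum over $m$, using $e^{-x}\le\min\{1,1/x\}$. ∎
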